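# Minimax Horizon Dependence of State-Action Balancing at the Root-n Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du, Biau, Petit and Porcher state that, for well-specified causal dynamics, the error of recursive balancing is at most of order $T^2$ times the sampling complexity of the test functions, where $T$ is the horizon. We study the best horizon factor that any estimator can achieve from $n$ trajectories, with no model for the weights.

Suppose that the test classes have Rademacher complexity at most $n^{-1/2}$, that the state density ratios are at most 2, and that the action ratios are everywhere at most a fixed $\kappa>1$. For large $T$ and $n\ge\kappa^T$, the minimax error is $\exp(\Theta(\sqrt{T\log\kappa}))/\sqrt n$. Hence no bound polynomial in $T$ is possible at the root-$n$ rate. The upper bound comes from a balancing scheme whose weight constraint is relaxed and tightened periodically.

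If the action ratios are bounded only on the states visited by the target policy, the sampling policy is known, and $n\ge2^{20T^2}$, the minimax error is of order $\min(2,\sqrt\kappa)^T/\sqrt n$. In contrast, for unit balls of bounded kernels, weights bounded in $L^2$, and $n$ at least of order $T^2$, the factor $T^2$ improves to $T^{3/2}$, which is optimal.

**Key words:** Off-policy policy evaluation, balancing weights, Bellman completeness, minimax lower bounds, curse of horizon.

## 1 Introduction

### 1.1 Balancing over a long horizon

Inverse probability weighting evaluates a target policy at the rate $n^{-1/2}$, but its variance can grow like $\kappa^T$ when each action ratio is bounded by $\kappa$. Marginal density ratios can remain bounded over long horizons (Liu et al., 2018; Kallus and Uehara, 2020). However, they depend on the unknown dynamics, and guarantees for estimating them usually require a weight model of small complexity (Uehara et al., 2020; van der Laan and Kallus, 2026).

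Recursive balancing dispenses with such a model. At each stage it chooses one weight per trajectory, by minimizing an integral probability metric (IPM) over a class $\Gamma_t$ of test functions. Du et al. call the dynamics *well-specified* when the mean rewards belong to these classes and the target transitions map $\Gamma_t$ into $\Gamma_{t-1}$. This is a form of Bellman completeness. Their Theorem 1 bounds the error by a constant times $\sum_t(T-t+1)\sigma_t^{\rm IPM}(n)$, apart from a Monte Carlo term. Here $\sigma_t^{\rm IPM}(n)$ is the IPM error of the sample equipped with the true weights. In the root-$n$ regime, the bound is $T^2/\sqrt n$.

Related recursions were studied by Viviano and Bradic (2021), for a fixed horizon and with weight constraints that grow geometrically, and by Li and Jiang (2026), whose general bound involves the imbalances and weight norms actually obtained. Regression methods have general guarantees that are polynomial in the horizon but involve the square root of the global Rademacher complexity (see Duan et al., 2021, for policy learning). Sharper results exist for linear and sieve models, with remainders that depend on the dimension (Duan and Wang, 2020; Wang et al., 2024).

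On the negative side, the lower bounds of Wang et al. (2021), Foster et al. (2022) and Jia et al. (2024) exploit a failure of completeness, and that of Jajoo (2026) uses partial observability. Under completeness, Xi and Xie (2026) exhibit a polynomial horizon cost for policy learning.

We ask what the best horizon factor is at the root-$n$ rate, for well-specified dynamics and over all estimators. In the first two results, the test classes have complexity at most $n^{-1/2}$ and the state ratios are at most 2.

- If the action ratios are everywhere at most $\kappa$, the factor is $\exp(\Theta(\sqrt{T\log\kappa}))$ for fixed $\kappa$, large $T$ and $n\ge\kappa^T$ (Theorem 1). Thus the exponent of inverse probability weighting can be replaced by its square root, and by nothing of smaller order. The estimator does not use the sampling policy, while the lower bound holds even when that policy is a known coin.
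- If the action ratios are bounded only where the target policy goes, the factor is of order $\min(2,\sqrt\kappa)^T$ for a known sampling policy and $n\ge2^{20T^2}$ (Theorem 2). Inverse probability weighting is optimal for $\kappa\le4$, and ordinary recursive balancing is optimal for $\kappa\ge4$.
- For unit balls of bounded kernels and weights of $L^2$ norm at most $B\ge2$, the factor is of order $BT^{3/2}$ for $n\ge B^2(T+1)^2$ (Theorem 3). The upper bound has no dimension, logarithm or remainder term.

So the factor $T^2$ can be improved for kernel balancing, whereas for general test classes no estimator attains it uniformly.

### 1.2 Notation and conventions

- For a signed measure $\mu$ and a class $\Gamma$, we write $\|\mu\|_\Gamma=\sup_{\gamma\in\Gamma}|\mu(\gamma)|$. Classes are assumed pointwise separable, and minimizers are selected measurably.
- The $\varepsilon_i$ are independent fair signs, independent of everything else. We write TV for total variation distance and $\mathrm{Ber}(q)$ for the Bernoulli law. Logarithms are natural.
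- We use Le Cam's argument in the following form. Suppose that two priors are carried by models of values $v$ and $-v$, and that the resulting laws of the data are at TV distance at most $1/2$. Then every estimator has mean absolute error at least $|v|/2$ in some model.
- The Kullback–Leibler divergence between random signs with means $m$ and $-m$ is $m\log\frac{1+m}{1-m}$. It is at most $3m^2$ when $|m|\le1/2$.

## 2 Minimax policy evaluation

This section defines the three minimax risks and then the estimators used to bound them.

### 2.1 Setting

We observe $n$ independent trajectories $(X_0,A_0,\dots,X_T,A_T,X_{T+1})$ on Polish spaces, with $T\ge1$. Set $Z_t=(X_t,A_t)$. Actions follow the sampling policy $\pi_t(X_t,\cdot)$, states follow the kernel $M_{t+1}(Z_t,\cdot)$, and the reward at time $t$ is $r_t(X_{t+1})$. The target policy is $\mathring\pi$, and there is no initial covariate shift.

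Let $\xi_t$ and $\xi_t^\natural$ be the laws of $X_t$ and $Z_t$ under $\pi$, and let $\mathring\xi_t$ and $\mathring\xi_t^\natural$ be their laws under $\mathring\pi$. For a state-action function $\gamma$ at time $t$, put

$$\bar\gamma(x)=\int\gamma(x,a)\,\mathring\pi_t(x,\mathrm da),\qquad P_t\gamma=M_t(\bar\gamma).$$

With $r_t^\natural=M_{t+1}(r_t)$, the value to be estimated is $\mathcal V=\sum_{t=0}^T\mathring\xi_t^\natural(r_t^\natural)$. The following assumption is always in force.

**(A1)** *We have $\mathring\pi_t(x,\cdot)\ll\pi_t(x,\cdot)$ for all $t$ and $x$. Rewards and test functions are bounded by 1 in absolute value. The dynamics are well-specified: $r_t^\natural\in\Gamma_t$ for $0\le t\le T$, and $P_t\Gamma_t\subset\Gamma_{t-1}$ for $1\le t\le T$.*

Define the action ratio $\mathring e_t=\mathrm d\mathring\pi_t/\mathrm d\pi_t$, the state ratio $\mathring\eta_t=\mathrm d\mathring\xi_t/\mathrm d\xi_t$, and the true weight $\mathring\eta_t^\natural=\mathring\eta_t\mathring e_t$. The remaining assumptions concern every $0\le t\le T$, and $\kappa>1$.

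**(A2)** *We have $\mathring\eta_t\le2$, and*

$$\mathbb E\sup_{\gamma\in\Gamma_t}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\gamma(Z_t^{(i)})\Big|\le\frac1{\sqrt n},\qquad \mathbb E\sup_{\gamma\in\Gamma_t}\Big|\frac1n\sum_{i=1}^n\varepsilon_i\bar\gamma(X_t^{(i)})\Big|\le\frac1{\sqrt n}.$$

**(A3)** (Strict overlap) *We have $\mathring e_t\le\kappa$ everywhere.*

**(A3′)** (Target overlap) *We have $\mathring e_t(x,\cdot)\le\kappa$ for $\mathring\xi_t$-almost every $x$.*

**(A4)** (Kernel classes) *The class $\Gamma_t$ is the unit ball of a reproducing kernel Hilbert space with feature map $\|\phi_t\|\le1$, and $\|\mathring\eta_t^\natural\|_{L^2(\xi_t^\natural)}\le B$.*

**Definition 1** (Minimax risks). An *experiment* specifies the spaces, the initial law, both policies, the rewards and the test classes. Only the kernels $M=(M_t)$ are unknown. Consider

$$\sup_{\text{experiments}}\ \inf_{\hat{\mathcal V}}\ \sup_M\ \mathbb E|\hat{\mathcal V}-\mathcal V|.$$

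We denote this quantity by $\mathcal R_{\rm str}$ when $M$ is subject to (A1), (A2), (A3), by $\mathcal R_{\rm tar}$ under (A1), (A2), (A3′), and by $\mathcal R_{\rm ker}$ under (A1), (A4). □

### 2.2 Policy evaluation estimators

For $w\in\mathbb R^n$, let $\mu_t[w]=\frac1n\sum_iw_i\delta_{Z_t^{(i)}}$. Start from $\hat w_{-1}=(1,\dots,1)$. At time $t$, the measure to be matched is given by

$$\hat\nu_t(\gamma)=\frac1n\sum_{i=1}^n\hat w_{t-1,i}\,\bar\gamma(X_t^{(i)}).$$

Target actions are thus integrated exactly. Once the weights are chosen, we use the direct estimator

$$\hat{\mathcal V}=\sum_{t=0}^T\frac1n\sum_{i=1}^n\hat w_{t,i}\,r_t(X_{t+1}^{(i)}).$$

**Periodic balancing.** Fix an integer $L\ge1$ and choose

$$\hat w_t\in\operatorname*{arg\,min}_{w\in[0,B_t]^n}\|\mu_t[w]-\hat\nu_t\|_{\Gamma_t},\qquad B_t=2\kappa^{1+(t\bmod L)}.\tag{1}$$

For $L=1$, this is the recursion of Du et al. with a box as the set of candidate weights. For larger $L$, the box grows geometrically and returns to its initial size every $L$ steps.

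**Kernel balancing.** Write $\|w\|_n^2=\frac1n\sum_iw_i^2$ and choose

$$\hat w_t=\operatorname*{arg\,min}_{w\in\mathbb R^n}\Big\{\|\mu_t[w]-\hat\nu_t\|_{\Gamma_t}^2+\frac1n\|w\|_n^2\Big\}.\tag{2}$$

This is the penalized criterion (7) of Du et al. with penalty $1/n$.

In both cases, $\hat w_t$ is measurable with respect to $\mathscr F_t=\sigma(Z_s^{(i)}:s\le t,\ i\le n)$. As in Viviano and Bradic (2021) and Li and Jiang (2026), this property lets us control the noise without a weight model.

## 3 Balancing

We first give two one-step inequalities and then propagate them along the horizon.

### 3.1 Static balancing

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be independent given a $\sigma$-field $\mathscr F$. Let $h_i$ be $\mathscr F$-measurable random functions with $|h_i|\le D$. For any uniformly bounded class of functions $f$,*

$$\mathbb E\sup_f\Big|\frac1n\sum_i\big\{(h_if)(Y_i)-\mathbb E[(h_if)(Y_i)\mid\mathscr F]\big\}\Big|\le2D\,\mathbb E\sup_f\Big|\frac1n\sum_i\varepsilon_if(Y_i)\Big|.$$

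*Proof.* Symmetrize conditionally on $\mathscr F$. Given $\mathscr F$ and the $Y_i$, the map $a\mapsto\mathbb E_\varepsilon\sup_f|\sum_i\varepsilon_ia_if(Y_i)|$ is convex and takes the same value at all vertices of $[-D,D]^n$. It is therefore largest at $(D,\dots,D)$. ∎

**Lemma 2.** *Let $\Phi$ be a linear map from $(\mathbb R^n,\|\cdot\|_n)$ to a Hilbert space, and let $\hat w$ minimize $\|\Phi w-\nu\|^2+\lambda\|w\|_n^2$, with $\lambda>0$. For every $\mu$,*

$$\|\Phi\hat w-\mu\|^2+\lambda\|\hat w\|_n^2\le\|\nu-\mu\|^2+\min_w\big\{\|\Phi w-\mu\|^2+\lambda\|w\|_n^2\big\}.$$

*Proof.* Put $R=\lambda(\Phi\Phi^*+\lambda I)^{-1}$, so that $0\preceq R\preceq I$. The ridge formula gives $\Phi\hat w=(I-R)\nu$ and $\lambda\|\hat w\|_n^2=\langle\nu,R(I-R)\nu\rangle$. The left-hand side therefore equals

$$\langle\nu-\mu,(I-R)(\nu-\mu)\rangle+\langle\mu,R\mu\rangle.$$

Taking $\nu=\mu$ shows that the last term is the stated minimum. ∎

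### 3.2 Dynamical balancing

A step of (1) may double the inherited error when the box is reset to its initial size. When the box grows, the step only adds sampling noise.

**Proposition 1.** *Assume (A1) and (A2). Under (A3), periodic balancing satisfies*

$$\mathbb E|\hat{\mathcal V}-\mathcal V|\le14(T+1)^2\,\kappa^L\,2^{T/L}/\sqrt n.$$

*Under (A3′), with $L=1$, it satisfies $\mathbb E|\hat{\mathcal V}-\mathcal V|\le50\kappa\,2^T/\sqrt n$.*

*Proof.* Put $\Delta=2\kappa^L/\sqrt n$, $\ a_{-1}=0$, and

$$a_t=\mathbb E\|\mu_t[\hat w_t]-\mathring\xi_t^\natural\|_{\Gamma_t},\qquad d_t=\mathbb E\|\hat\nu_t-\mathring\xi_t^\natural\|_{\Gamma_t}.$$

For $t\ge1$,

$$\mathbb E[\hat\nu_t(\gamma)\mid\mathscr F_{t-1}]-\mathring\xi_t^\natural(\gamma)=(\mu_{t-1}[\hat w_{t-1}]-\mathring\xi_{t-1}^\natural)(P_t\gamma).$$

Well-specifiedness and Lemma 1 give $d_t\le a_{t-1}+2\Delta$. Lemma 1 gives the same bound at $t=0$.

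Suppose that $L$ divides $t$. The true weights are at most $2\kappa$, so they are feasible in (1). By Lemma 1, their expected distance to $\mathring\xi_t^\natural$ is at most $2\Delta$. The expected minimum in (1) is thus at most $d_t+2\Delta$, whence

$$a_t\le2d_t+2\Delta\le2a_{t-1}+6\Delta.$$

Otherwise, $B_t=\kappa B_{t-1}$, and (A3) makes the weights $\hat w_{t-1,i}\,\mathring e_t(Z_t^{(i)})$ feasible. Given $\mathscr F_{t-1}$ and the states $X_t^{(i)}$, their weighted measure has mean $\hat\nu_t$. By Lemma 1, the expected minimum in (1) is at most $2\Delta$. Hence $a_t\le a_{t-1}+4\Delta$.

These recursions give $a_t\le6\Delta(T+1)2^{T/L}$, and $a_t\le6\Delta\,2^{t+1}$ when $L=1$. Given $\mathscr F_t$, the $t$-th term of $\hat{\mathcal V}$ has mean $\mu_t[\hat w_t](r_t^\natural)$ and variance at most $\Delta^2$. Therefore $\mathbb E|\hat{\mathcal V}-\mathcal V|\le\sum_t(a_t+\Delta)$, which gives both bounds. ∎

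**Remark 3.1.** The use of inverse probability weights to certify feasibility in a growing box appears in Viviano and Bradic (2021). Yuan et al. (2021) interpolate between product weights and marginal weights in a different way. The additional idea here is to shrink the box rarely, so as to limit the number of doublings. □

**Proposition 2.** *Under (A1) and (A4), kernel balancing satisfies, for all $n$ and $T$,*

$$\big(\mathbb E|\hat{\mathcal V}-\mathcal V|^2\big)^{1/2}\le\sqrt3\,B\,(T+1)^{3/2}/\sqrt n.$$

*Proof.* Identify measures with their mean embeddings, and put

$$u_t=\mathbb E\|\hat\nu_t-\mathring\xi_t^\natural\|^2,\qquad v_t=\mathbb E\Big[\|\mu_t[\hat w_t]-\mathring\xi_t^\natural\|^2+\tfrac1n\|\hat w_t\|_n^2\Big].$$

Apply Lemma 2 with $\lambda=1/n$, and bound the minimum by its value at the true weights. Each of the two resulting terms has expectation at most $B^2/n$. Thus $v_t\le u_t+2B^2/n$.

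By (A1), $P_{t+1}$ is a contraction between the Hilbert spaces. Given $\mathscr F_t$, the vector $\hat\nu_{t+1}-\mathring\xi_{t+1}^\natural$ has mean $P_{t+1}^*(\mu_t[\hat w_t]-\mathring\xi_t^\natural)$ and variance at most $\|\hat w_t\|_n^2/n$. Hence $u_{t+1}\le v_t$. Since $u_0\le1/n$ and $B\ge1$, we obtain $v_t\le3B^2(T+1)/n$.

The same conditioning bounds the mean squared error of the $t$-th term of $\hat{\mathcal V}$ by $v_t$. Minkowski's inequality concludes the proof. ∎

## 4 Least favorable dynamics

We now show that the doublings in Proposition 1 reflect a real loss of information. We construct a family of dynamics, check the assumptions, and prove that the sign of the value cannot be tested.

### 4.1 Construction

The horizon is divided into levels, each of which hides one rare bit among many irrelevant ones. This bit is always zero under the target policy, and the final mean reward is a multiple of the centered bit.

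Between levels, a nonzero bit is transmitted with probability about $p$, and it triggers a visible flag of opposite value with probability $p/2$. Pulling back a coordinate therefore gives the factor $p/2$ for the relevant coordinate and $-p/2$ for all others. This leaves room to double the test functions at each level. Flagged units are removed by non-target actions before they reveal much.

Planted subsets of states, and sampled states that the target never visits, are ideas we take from Foster et al. (2022).

**Parameters.** Fix $J\ge1$, $n\ge2^{20J^2}$, $b\in(1,2]$, $\theta=1/\kappa$, $\theta'\in(0,\theta]$, and integers $1=t_1<\dots<t_{J+1}=T+1$. *Level* $j$ consists of the times $t_j\le t<t_{j+1}$. Put

$$q_j=4^{-j^2},\qquad p_j=\frac{q_{j+1}}{q_j}=4^{-2j-1},\qquad g_j=\frac{b^j}{50\sqrt n},$$

$$\lambda_j=9nq_jb^{-2j},\qquad K_j=\lceil e^{3\lambda_j}\rceil,\qquad\omega_j=(\theta')^{t_{j+1}-t_j}.$$

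We require

$$\theta^{t_j}\le4b^{-2j}\ \ (j\le J+1),\qquad\omega_j\le p_jp_{j+1}\ \ (j<J),\qquad\omega_J\le q_{J+1}.\tag{3}$$

The condition on $n$ gives $2g_J\le2^{-9J^2}\le q_{J+1}$. Consequently, for $j\le J$,

$$\frac{g_j}{q_j}\le\frac{p_J}2\le\frac1{128},\qquad\sum_{i=1}^Jg_i\le\frac1{256},\qquad\lambda_j\ge9\cdot2^{16J^2}.\tag{4}$$

**States and policies.** There is a single initial state. A state of level $j$ is $x=(y,s)$, with a vector $y\in\{0,1\}^{K_j}$ and a *tag* $s=(s_1,s_2)\in[-1,1]^2$. It is *ordinary* if $s=(1,0)$, and *flagged* otherwise. Define

$$F_{j,k}(x)=s_1(y_k-q_j)+s_2\in[-2,2],\qquad G_{j,k}=\frac{g_j}{q_j}F_{j,k}.$$

The actions are 0 and 1. The target policy always plays 1. The sampling policy plays 1 with probability $\theta'$ at flagged states, and with probability $\theta$ elsewhere.

**Transitions.** The unknown parameters are a sign $\tau$ and indices $k_j\in\{1,\dots,K_j\}$. We call $y_{k_j}$ the *key* of a state of level $j$. Whenever a vector of level $j$ is drawn, its other coordinates are fresh independent $\mathrm{Ber}(q_j)$ variables. At times $t<T$, the rules are as follows.

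(i) Action 0 is a *reset*. It draws an ordinary state with a fresh $\mathrm{Ber}(q_j)$ key, where $j$ is the level of time $t+1$.

(ii) At time 0, action 1 draws an ordinary state with key 0.

(iii) Between two times of the same level, action 1 leaves the state unchanged.

(iv) At the last time of a level $j<J$, action 1 draws a state of level $j+1$. Write $p=p_j$ and $q'=q_{j+1}$.

- An ordinary state with key 0 leads to an ordinary state with key 0.
- An ordinary state with key 1 leads, with probability $p/2$, to the tag $(0,-1)$ and a fresh $\mathrm{Ber}(q')$ key. With probability $p(1-q'/2)$, it leads to an ordinary state with key 1. Otherwise it leads to an ordinary state with key 0.
- A flagged state $x$, with $f=F_{j,k_j}(x)$, leads to key 1 and the tag $\big(pf/(1-q'),\,-(pf+q')/2\big)$. Both entries have absolute value below 1, so the new state is flagged.

Finally, $X_{T+1}$ is a random sign with conditional mean $\tau A_TG_{J,k_J}(X_T)$. We take $r_T(x)=x$, and $r_t=0$ for $t<T$. Under the target policy, the state at times $1,\dots,T$ is ordinary with key 0. Hence

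$$\mathcal V=-\tau g_J.\tag{5}$$

**Test functions.** Let $C_j=\sum_{i=j+1}^Jg_i$. For $t$ in level $j$, the class $\Gamma_t$ consists of the functions

$$\gamma(x,a)=a\Big(\sum_kc_kG_{j,k}(x)+d_1\Big)+(1-a)d_0,\qquad\sum_k|c_k|\le1,\quad|d_0|,|d_1|\le C_j.$$

The class $\Gamma_0$ consists of the functions of $a$ bounded by $C_0$. These classes do not depend on the unknown parameters, and their elements are bounded by 1, by (4).

### 4.2 Measure flows and well-specifiedness

A sampled unit is *faithful* at time $t\ge1$ if all its earlier actions equal 1. It is then ordinary with key 0. A unit is *regular* if it is ordinary but not faithful.

**Lemma 3.** *Let $t$ belong to level $j$. Given its actions and tags up to time $t$, the key of a regular unit has law $\mathrm{Ber}(q_j)$. The probability of being flagged at time $t$ is at most $q_j$.*

*Proof.* Only a reset removes a flag, so a regular unit has been ordinary since its last reset. The first claim holds just after that reset. Actions are independent of the key given the tag, and rule (iii) changes nothing. Under rule (iv), conditionally on remaining ordinary, the new key equals 1 with probability

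$$\frac{q_jp_j(1-q_{j+1}/2)}{1-q_jp_j/2}=q_{j+1}.$$

This proves the first claim.

Let $m_j$ be the probability of being flagged at time $t_j$. Then $m_1=0$ and $m_{j+1}\le q_jp_j/2+m_j\omega_j$. Since $\omega_j\le p_j/2$, induction gives $m_j\le q_j$. No flag is created within a level. ∎

**Lemma 4.** *Every model of the family satisfies (A1), (A2) and (A3′). It satisfies (A3) if $\theta'=\theta$.*

*Proof. Overlap.* The claims on the action ratios follow from the definition of the policies. At a time of level $j$, the target law is the sampling law conditioned on being ordinary with key 0. By Lemma 3, this event has probability at least $(1-q_j)^2>1/2$. Thus $\mathring\eta_t\le2$.

*Well-specifiedness.* Consider rule (iv) from any state $x$. Put $f=F_{j,k_j}(x)$, and let $u'$ and $s'$ be the new key and tag. We claim that

$$\mathbb E[s_2']=-\frac{pf+q'}2,\qquad\mathbb E[s_1'(u'-q')]=pf.$$

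For flagged $x$, this is the definition. For ordinary $x$ with key $u$, we have $pf=pu-q'$. The two expectations are then $-pu/2$ and

$$up(1-q'/2)-q'(1-up/2)=pu-q',$$

as required. The other coordinates have mean $q'$ and are independent of $s'$. Therefore

$$\mathbb E[G_{j+1,k}(X')\mid x,\,a=1]=\pm\frac b2\,G_{j,k_j}(x)-\frac{g_{j+1}}2,\tag{6}$$

with the plus sign exactly when $k=k_{j+1}$.

Now take $\gamma\in\Gamma_t$ with $t\ge1$. After a reset, every $G_{j,k}$ has mean zero, so $P_t\gamma(\cdot,0)=d_1$. For action 1 there are three cases.

- Under rule (ii), $P_1\gamma(\cdot,1)=d_1-c_{k_1}g_1$, which is bounded by $C_0$.
- Under rule (iii), $P_t\gamma(\cdot,1)=\gamma(\cdot,1)$.
- Under rule (iv), identity (6) gives a coefficient of absolute value at most $b/2\le1$ on $G_{j,k_j}$, and a constant bounded by $C_{j+1}+g_{j+1}/2\le C_j$.

Hence $P_t\gamma\in\Gamma_{t-1}$. Moreover, $r_T^\natural(x,a)=\tau aG_{J,k_J}(x)$ belongs to $\Gamma_T$, and $0\in\Gamma_t$.

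*Complexity.* Fix a time of level $j$. Given the signs, actions and tags, for $k\ne k_j$ the variables $\varepsilon_iA^{(i)}s_1^{(i)}(y_k^{(i)}-q_j)$ are independent across $i$. They are centered, bounded by 1, and have variance at most $q_j$. The maximal form of Bernstein's inequality (Boucheron et al., 2013, Chapter 2) gives

$$\mathbb E\max_{k\ne k_j}\Big|\frac1n\sum_i\varepsilon_iA^{(i)}s_1^{(i)}(y_k^{(i)}-q_j)\Big|\le\sqrt{\frac{2q_j\log(2K_j)}n}+\frac{\log(2K_j)}{3n}.$$

Since $\log(2K_j)\le4\lambda_j=36nq_jb^{-2j}$, the right-hand side is at most $21q_jb^{-j}$.

The key coordinate, the term $s_2$, and the two constants each involve a single function bounded by 1. The corresponding Rademacher averages have expected absolute value at most $n^{-1/2}$. By (4), the complexity of $\Gamma_t$ is therefore at most

$$\frac{g_j}{q_j}\Big(21q_jb^{-j}+\frac2{\sqrt n}\Big)+\frac{2C_j}{\sqrt n}\le\Big(\frac{21}{50}+\frac1{64}+\frac1{128}\Big)\frac1{\sqrt n}<\frac1{\sqrt n}.$$

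For $\bar\gamma=\gamma(\cdot,1)$, replace $A^{(i)}$ by 1. At time 0, only the constants remain. ∎

### 4.3 Indistinguishability

Draw $k_1,\dots,k_J$ independently and uniformly. The joint law of the actions, tags, keys and terminal signs does not depend on these indices. We may generate these variables first, and then insert the keys in column $k_j$ of the vectors of level $j$.

Let $\mathbb Q_j^\tau$ be the law of the data when, in every vector drawn at levels $1,\dots,j$, the *recorded* key is replaced by a fresh Bernoulli variable with the parameter of that level. The dynamics still use the true keys. A vector repeated under rule (iii) counts as one draw. Thus $\mathbb Q_0^\tau$ is the actual law of the data under the prior.

We erase the keys one level at a time. Each step is a soft-covering argument, in the spirit of Wyner (1975).

**Lemma 5.** *For $1\le j\le J$, we have $\mathrm{TV}(\mathbb Q_{j-1}^\tau,\mathbb Q_j^\tau)\le1/(10J)$.*

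*Proof.* Write $q,p,\lambda,K$ for the parameters of level $j$.

*Step 1: few keys affect the rest of the data.* Give each unit an independent $\mathrm{Ber}(2p)$ coin. For an ordinary unit that plays 1 at the last time of level $j$, realize the transition as follows.

- Suppose $j<J$. If the coin or the key is 0, the next state is ordinary with key 0. If both are 1, the flagged outcome has probability $1/4$, the ordinary outcome with key 1 has probability $(1-q_{j+1}/2)/2$, and otherwise the next state is ordinary with key 0.
- Suppose $j=J$. The terminal sign is fair if the coin is 0, and has mean $\tau G_{J,k_J}/(2p)$ if it is 1. This is a valid mean by (4).

The law of the process is unchanged, and the transition ignores the key when the coin is 0. Call a draw of level $j$ *exposed* if it is one of the following:

(a) the draw at time $t_j$ of a faithful unit;

(b) the draw at time $t_j$ of a unit that was flagged and played 1 at time $t_j-1$;

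(c) the draw held at time $t_{j+1}-1$ by a unit that plays 1 at that time and either is flagged or has coin 1.

Let $W$ consist of all actions, tags and terminal signs, these coins, the exposed keys, and the recorded vectors of all other levels. It is independent of $k_j$, and it determines which draws are exposed. It contains no true key of an earlier level.

Given $W$, the unexposed keys of level $j$ are independent $\mathrm{Ber}(q)$ variables. Indeed, such a key is either drawn afresh, at a reset or with the tag $(0,-1)$, or is the key of a regular unit at time $t_j$. In the latter case, Lemma 3 gives its law conditionally on the actions and tags so far. No subsequent action or transition uses an unexposed key, apart from copying it under rule (iii). Its Bernoulli probability therefore factors out of the joint likelihood.

*Step 2: the exposed pattern has small information content.* Let $\Lambda$ be the sum, over exposed draws, of $\log(1/q)$ for a key 1 and $-\log(1-q)\le2q$ for a key 0. We bound the expected contribution of one unit using (3) and Lemma 3.

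- Case (a) contributes at most $2q\theta^{t_j}\le8qb^{-2j}$.
- Case (b) is empty for $j=1$. Otherwise it has probability at most $q_{j-1}\omega_{j-1}\le qp$, and contributes at most $qp\log(1/q)$.
- The flagged part of (c) has probability at most $q\omega_j\le qp$, and contributes at most $qp\log(1/q)$.
- The ordinary part of (c) contributes at most $2p(q\log(1/q)+2q)$.

The last three contributions sum to at most

$$4qp\,(\log(1/q)+1)=q\,4^{-2j}(j^2\log4+1)\le q\,4^{-j}\le qb^{-2j}.$$

Thus $\mathbb E\Lambda\le\lambda$. Units contribute independently, and each has at most two exposed draws, so each contributes at most $2\log(1/q)\le3J^2$. It follows that $\operatorname{Var}\Lambda\le3J^2\lambda$. Chebyshev's inequality gives

$$\mathbb P(\Lambda>2\lambda)\le3J^2/\lambda.$$

*Step 3: many columns match that pattern.* Condition on $W$, and arrange the draws of level $j$ as the rows of a matrix. Under $\mathbb Q_j^\tau$, its entries are independent $\mathrm{Ber}(q)$. By Step 1, its law under $\mathbb Q_{j-1}^\tau$ has likelihood ratio

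$$\frac{e^\Lambda}K\sum_{k=1}^K\mathbf 1\{\text{column }k\text{ agrees with all exposed keys}\}.$$

Under $\mathbb Q_j^\tau$, the indicators are independent with mean $e^{-\Lambda}$. The ratio therefore has mean 1 and variance at most $e^\Lambda/K$. When $\Lambda\le2\lambda$, the conditional TV distance is at most $e^{-\lambda/2}$. Averaging over $W$ and using (4), we get

$$\mathrm{TV}(\mathbb Q_{j-1}^\tau,\mathbb Q_j^\tau)\le\frac{3J^2}\lambda+e^{-\lambda/2}\le\frac{5J^2}\lambda\le\frac1{10J}.\qquad∎$$

**Lemma 6.** *We have $\mathrm{TV}(\mathbb Q_J^{+},\mathbb Q_J^{-})\le1/10$.*

*Proof.* The recorded vectors are now pure noise. It suffices to consider $n$ independent copies of $(h,X_{T+1})$, where $h$ lists the actions and tags of a unit. The law of $h$ does not depend on $\tau$. Given $h$, the terminal sign has mean $\tau m(h)$, where $m$ is as follows.

- If $A_T=0$, then $m(h)=0$. The same holds if the unit is regular at time $T$, by Lemma 3.
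- If the unit is faithful and $A_T=1$, then $m(h)=-g_J$. This has probability $\theta^{T+1}\le4b^{-2J}$.
- If the unit is flagged and $A_T=1$, then $|m(h)|\le2g_J/q_J$. This has probability at most $q_J\omega_J\le q_J^2p_J$.

Hence

$$\mathbb E[m(h)^2]\le4g_J^2(b^{-2J}+p_J)\le\frac8{2500\,n}.$$

The Kullback–Leibler divergence between the two samples is at most $24/2500$. Pinsker's inequality concludes the proof. ∎

**Proposition 3.** *Suppose that $n\ge2^{20J^2}$ and that (3) holds. For every estimator, some model of the family satisfies*

$$\mathbb E|\hat{\mathcal V}-\mathcal V|\ge\frac{b^J}{100\sqrt n}.$$

*Proof.* Lemmas 5 and 6 give $\mathrm{TV}(\mathbb Q_0^+,\mathbb Q_0^-)\le3/10$. Apply Le Cam's argument with (5). ∎

## 5 Minimax rates

It remains to choose the parameters of the construction, and to give a lower bound for kernel classes.

### 5.1 General test classes

Under strict overlap, flagged units disappear only at a geometric rate. Level $j$ must then last about $j/\log\kappa$ steps, and the last level about $J^2/\log\kappa$ steps. This leaves room for about $\sqrt{T\log\kappa}$ doublings.

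**Theorem 1** (Strict overlap). *Let $\kappa>1$. If $T\ge\max(\log\kappa,\,16/\log\kappa)$ and $n\ge\kappa^T$, then*

$$\frac1{200}\exp\Big(\frac16\sqrt{T\log\kappa}\Big)\le\sqrt n\,\mathcal R_{\rm str}\le14\kappa(T+1)^2\exp\Big(\frac53\sqrt{T\log\kappa}\Big).$$

*The upper bound holds for all $n$ and $T$, and is achieved by periodic balancing.*

*Proof.* For the upper bound, take $L=\lceil\sqrt{T\log2/\log\kappa}\,\rceil$ in Proposition 1, and note that $2\sqrt{\log2}<5/3$.

For the lower bound, take $b=2$, $\theta'=\theta$ and $J=\lfloor\frac14\sqrt{T\log\kappa}\rfloor$. Then $1\le J\le T/4$, and $2^{20J^2}\le\kappa^T\le n$ because $\frac54\log2<1$.

Give level $j<J$ the length $\lceil(4j+4)\log4/\log\kappa\rceil$, and give all remaining times to level $J$. We have

$$\sum_{j<J}(4j+4)+(J+1)^2\le5J^2,\qquad J+\frac{5J^2\log4}{\log\kappa}\le\frac T4+\frac{7T}{16}<T.$$

So the last level has length at least $(J+1)^2\log4/\log\kappa$. The conditions on the $\omega_j$ in (3) follow. They also give $\theta^{t_j}\le\prod_{i<j}\omega_i\le4^{1-j}$, which is the remaining condition.

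Lemma 4 and Proposition 3 yield $\sqrt n\,\mathcal R_{\rm str}\ge2^J/100$. We conclude using $(\log2)/4>1/6$. ∎

Under target overlap, flagged units can be removed at once, and every step can amplify the value.

**Theorem 2** (Target overlap). *Let $\kappa>1$ and $b=\min(2,\sqrt\kappa)$. If $n\ge2^{20T^2}$, then*

$$\frac{b^T}{100}\le\sqrt n\,\mathcal R_{\rm tar}\le\max\Big(50\kappa,\frac\kappa{\sqrt\kappa-1}\Big)\,b^T.$$

*The upper bound holds for all $n$. It is achieved by (1) with $L=1$ if $\kappa\ge4$, and by inverse probability weighting with the known sampling policy if $\kappa\le4$.*

*Proof.* Take $J=T$ and $t_j=j$. Then $\theta^{t_j}\le b^{-2j}$, and the rest of (3) holds for small enough $\theta'>0$. Lemma 4 and Proposition 3 give the lower bound.

For $\kappa\ge4$, the upper bound is Proposition 1. For $\kappa\le4$, use the weights $\prod_{s\le t}\mathring e_s(Z_s)$. Their second moment equals their mean under the target policy, which is at most $\kappa^{t+1}$. The estimator is unbiased, and its error is at most

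$$\frac1{\sqrt n}\sum_{t=0}^T\kappa^{(t+1)/2}\le\frac\kappa{\sqrt\kappa-1}\,\frac{\kappa^{T/2}}{\sqrt n}.\qquad∎$$

**Remark 5.1** (The quadratic bound). In our models, Lemma 1 gives $\mathbb E\sigma_t^{\rm IPM}(n)\le4\kappa/\sqrt n$. There is no Monte Carlo error, since the target policy is deterministic. Hence the bound in Theorem 1 of Du et al. cannot hold with a constant that depends only on uniform bounds for the weights, action ratios, rewards and test functions. This remains true for any other estimator, and for any polynomial in place of $T^2$.

The difficulty comes from not knowing the weights. Only $r_T$ is nonzero here, so the direct estimator with the true weights is unbiased with variance at most $2\kappa/n$, whatever the horizon. □

**Remark 5.2** (Scope). The hard experiments depend on $n$ and $T$, and their states have dimension exponential in $n$. Assumption (A2) concerns the complexity at sample size $n$ under the sampling law. The lower bounds therefore do not conflict with asymptotic efficiency results for a fixed model. We determine neither the constant in the exponent of Theorem 1 nor the minimax risk below the stated sample sizes. □

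### 5.2 Kernel classes

**Theorem 3.** *If $B\ge2$ and $n\ge B^2(T+1)^2$, then*

$$\frac1{256}\,B(T+1)^{3/2}\le\sqrt n\,\mathcal R_{\rm ker}\le\sqrt3\,B(T+1)^{3/2}.$$

*Proof.* The upper bound is Proposition 2. For the lower bound, put

$$S=T+1,\qquad\rho=\frac B{2\sqrt n},\qquad\delta=\frac1{4\sqrt S},$$

so that $1/n\le\rho\le1/(2S)$.

The states are $\pm1$, and the initial law is uniform. Action 0 keeps the state. Action 1 redraws it with mean $\tau\delta$, where $\tau$ is an unknown sign. The sampling policy plays 1 with probability $1/n$, and the target policy plays 1 with probability $\rho$. Let $r_t(x)=x/4$ and

$$\phi_t(x,a)=\big(\alpha_t,\ \alpha_t(1-a)x,\ a/2\big),\qquad\alpha_t=\Big(\frac12-\frac t{4S}\Big)^{1/2}.$$

Then $\|\phi_t\|\le1$. The function $r_t^\natural$ has coefficient vector $(0,1/(4\alpha_t),\tau\delta/2)$, of norm at most 1.

If $\gamma=\langle\beta,\phi_{t+1}\rangle$, then $P_{t+1}\gamma=\langle\beta',\phi_t\rangle$, where

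$$\beta_1'=\frac{\alpha_{t+1}\beta_1+\rho\beta_3/2}{\alpha_t},\qquad\beta_2'=(1-\rho)\frac{\alpha_{t+1}}{\alpha_t}\beta_2,\qquad\beta_3'=2(1-\rho)\alpha_{t+1}\tau\delta\beta_2.$$

Since $\alpha_{t+1}^2+\rho^2/4\le\alpha_t^2$, the Cauchy–Schwarz inequality gives $(\beta_1')^2\le\beta_1^2+\beta_3^2$. Moreover,

$$(\beta_2')^2+(\beta_3')^2\le\Big(1-\frac1{2S}+2\delta^2\Big)\beta_2^2\le\beta_2^2.$$

Thus (A1) holds.

Under either policy, each state has probability in $[3/8,5/8]$. Therefore

$$\|\mathring\eta_t^\natural\|_{L^2}^2\le\frac53\Big(n\rho^2+\frac{(1-\rho)^2}{1-1/n}\Big)\le\frac53\Big(\frac{B^2}4+1\Big)\le B^2,$$

which proves (A4).

The sample contains $S$ redraws on average. The Kullback–Leibler divergence between the two models is thus at most $3S\delta^2=3/16$, and their TV distance is below $1/2$. Finally,

$$\tau\mathcal V=\frac\delta4\sum_{t=1}^S\big(1-(1-\rho)^t\big)\ge\frac{\delta\rho S^2}{16}=\frac{BS^{3/2}}{128\sqrt n}.$$

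Le Cam's argument concludes the proof. ∎

## References

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Du, Q., Biau, G., Petit, F., and Porcher, R. State-action balancing in multi-stage causal inference. Manuscript.

Duan, Y., Jin, C., and Li, Z. (2021). Risk bounds and Rademacher complexity in batch reinforcement learning. In *International Conference on Machine Learning*.

Duan, Y. and Wang, M. (2020). Minimax-optimal off-policy evaluation with linear function approximation. *arXiv:2002.09516*.

Foster, D. J., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. In *Conference on Learning Theory*.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. *arXiv:2609.19135*.

Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. In *Conference on Learning Theory*.

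Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21(167):1–63.

Li, X. and Jiang, N. (2026). Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. *arXiv:2605.06474*.

Liu, Q., Li, L., Tang, Z., and Zhou, D. (2018). Breaking the curse of horizon: Infinite-horizon off-policy estimation. *arXiv:1810.12429*.

Uehara, M., Huang, J., and Jiang, N. (2020). Minimax weight and Q-function learning for off-policy evaluation. In *International Conference on Machine Learning*.

van der Laan, L. and Kallus, N. (2026). Fitted occupancy-ratio evaluation without Bellman completeness. *arXiv:2607.05375*.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: Estimating treatment effects over time with potential local projections. *arXiv:2103.01280*, revised 2026.

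Wang, J., Qi, Z., and Wong, R. K. W. (2024). A fine-grained analysis of fitted Q-evaluation: Beyond parametric models. *arXiv:2406.10438*.

Wang, R., Foster, D. P., and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? In *International Conference on Learning Representations*.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2):163–179.

Xi, S. and Xie, T. (2026). Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. *arXiv:2612.22753*.

Yuan, C. J., Chandak, Y., Giguere, S., Thomas, P. S., and Niekum, S. (2021). SOPE: Spectrum of off-policy estimators. In *Advances in Neural Information Processing Systems*.
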